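# Short Proofs for Jerk Control with Contact-Stable Parametrised Wrenches

Claude

*Autonomous unpublished manuscript*

**Abstract.** The jerk controllers of Gazar, Nava, Andrade Chavez and Pucci rest on a map from six free variables to the wrenches that keep a planar rectangular contact stable. Their central result is that this map is one-to-one, has an invertible gradient, and reaches more than 90% of the friction cone. This paper gives a shorter proof. A single identity reduces the tangential part of the map to the standard diffeomorphism from Euclidean space onto the unit ball. No partial derivative, determinant, or choice of signs is then needed. The identity also gives the image exactly, and the covered fraction turns out to be about 95.04%. The two accompanying stability results for the robot momentum follow from one eigenvalue argument, with an exponential rate. As in the original proofs, global stability assumes that the free variables stay bounded. Local stability assumes a single contact, a bounded lever arm, and an equilibrium wrench confined to a compact subset of the image.

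*Index Terms:* Contact stability, friction cone, momentum control.

## I. Introduction

A legged robot steers its momentum through the wrenches that it exchanges with the ground. These wrenches must respect unilaterality, friction, and the size of the feet, so every balancing controller needs a way of keeping them admissible.

Two approaches are relevant here. The first passes the contact conditions to an optimisation solver as inequality constraints [2], [3]. The second writes the constrained quantities as functions of free variables, as was done for joint limits in [4]. Gazar et al. [1] took the second approach for contact wrenches and built their *jerk* controllers on it. Their parametrisation was later used in model predictive control by Elobaid et al. [5], who refer to [1] for its properties. We know of no proof of these properties other than the original one.

That proof leaves room for simplification in three places: *i)* injectivity and invertibility of the gradient come from two separate computations; *ii)* the coverage estimate compares the image with an octagon, without checking that the octagon is covered; *iii)* the two momentum controllers are analysed separately, by linearisation and, for one of them, LaSalle's theorem.

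This paper reproves the central result [1, Lemma 1], its coverage estimate, and its two stability applications [1, Lemmas 2 and 3]. The map and the control laws are unchanged. Three observations do the work: *a)* one identity exhibits a smooth inverse of the map, which settles injectivity and invertibility of the gradient together; *b)* the arithmetic–geometric mean inequality places a large circular cone inside the image; *c)* both closed loops have the same form of eigenvalue equation, and for one contact the wrench error is exactly linear in the error state. The stability statements keep the boundedness hypotheses used in the proofs of [1], which Section IV spells out.

The tools are classical. The map $v\mapsto v/\sqrt{1+|v|^2}$ is the textbook diffeomorphism onto the unit ball. Fong's *squelched grid* mapping between the disc and the square [6] has the same formulas as the tangential map studied here and its inverse, up to signs under the square roots. Testing an eigenvalue equation against its eigenvector is standard for damped mechanical systems; see, e.g., [7].

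Section II fixes the model and the goal. Section III treats the parametrisation, and Section IV the momentum controllers. Section V compares the old and new arguments, and Section VI concludes. The two lemmas are proved in the Appendix.

## II. Background

### A. Notation

- $|\cdot|$ is the Euclidean norm or the induced matrix norm, and $v^*$ is the conjugate transpose of $v$.
- $1_n$ is the identity matrix of size $n$, and $e_3=(0,0,1,0,0,0)^\top$.
- $B^\dagger$ is the Moore–Penrose pseudoinverse of $B$. When $B$ has full row rank, $B^\dagger=B^\top(BB^\top)^{-1}$.
- $S(p)$ is the matrix of $q\mapsto p\times q$ on $\mathbb R^3$.

### B. Robot Modeling

We use the momentum model of [1]. A robot of mass $m$, with center of mass $o$, makes $n_c\ge1$ rigid contacts at fixed points $o_1,\dots,o_{n_c}$. Let $f$ stack the contact wrenches, and let $g$ be the gravitational acceleration. The momentum $H\in\mathbb R^6$ has linear part $m\dot o$ and obeys

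$$
\dot H=Af-mge_3,\qquad A=[A_1,\dots,A_{n_c}],\qquad 
A_k=\begin{bmatrix}1_3&0\\ S(o_k-o)&1_3\end{bmatrix}. \tag{1}
$$

Each $A_k$ is invertible, so $A$ has full row rank.

### C. Contact Stability Constraints

Fix friction coefficients $\mu_c,\mu_z>0$, a minimum normal force $f_z^{min}\ge0$, and a contact rectangle with $x_c^{min}<x_c^{max}$ and $y_c^{min}<y_c^{max}$. The set $\mathcal K$ of *contact-stable* wrenches $(f_x,f_y,f_z,M_x,M_y,M_z)$ is defined by

$$
\begin{gathered}
f_z>f_z^{min},\qquad \sqrt{f_x^2+f_y^2}<\mu_cf_z,\qquad |M_z|<\mu_zf_z,\\
y_c^{min}<\frac{M_x}{f_z}<y_c^{max},\qquad x_c^{min}<-\frac{M_y}{f_z}<x_c^{max}.
\end{gathered}\tag{2}
$$

The intervals allowed for $M_x/f_z$ and $M_y/f_z$ have half-widths and midpoints

$$
\begin{aligned}
\delta_y&=\tfrac12(y_c^{max}-y_c^{min}),&\delta_{y_0}&=\tfrac12(y_c^{max}+y_c^{min}),\\
\delta_x&=\tfrac12(x_c^{max}-x_c^{min}),&\delta_{x_0}&=-\tfrac12(x_c^{max}+x_c^{min}).
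\end{aligned}
$$

Once admissible values of $(f_z,M_x,M_y,M_z)$ are fixed, the admissible $(f_x,f_y)$ form a disc, which we call a *friction disc*.

### D. Problem Statement

The parametrisation of [1] is the smooth map

$$
\phi(\xi)=\big(e^{\xi_3}+f_z^{min}\big)
\begin{bmatrix}
\mu_c\tanh\xi_1\big/\sqrt{1+\tanh^2\xi_2}\\
\mu_c\tanh\xi_2\big/\sqrt{1+\tanh^2\xi_1}\\
1\\
\delta_y\tanh\xi_4+\delta_{y_0}\\
\delta_x\tanh\xi_5+\delta_{x_0}\\
\mu_z\tanh\xi_6
\end{bmatrix},\qquad \xi\in\mathbb R^6. \tag{3}
$$

Write $\mathcal K'=\phi(\mathbb R^6)$ for its image and $\Phi=\partial\phi/\partial\xi$ for its gradient. The goal is to show that $\xi$ is a system of coordinates on most of $\mathcal K$, and to deduce the stability properties of the controllers that take $\dot\xi$ as input.

## III. The Contact-Stable Wrench Parametrisation

For a wrench with $f_z>0$, define the normalised tangential forces

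$$
x=\frac{f_x}{\mu_cf_z},\qquad y=\frac{f_y}{\mu_cf_z}. \tag{4}
$$

**Lemma 1.** *For any contact parameters as in Section II-C, the map (3) has these properties.*

1. *$\mathcal K'\subset\mathcal K$.*
2. *$\phi:\mathbb R^6\to\mathcal K'$ is a bijection. Moreover, $\mathcal K'$ is open and $\phi^{-1}$ is smooth.*
3. *$\Phi(\xi)$ is invertible for every $\xi\in\mathbb R^6$.*
4. *The image is*
$$
\mathcal K'=\{f\in\mathcal K:\ x^2(1+2y^2)<1,\ \ y^2(1+2x^2)<1\}. \tag{5}
$$
5. *$\mathcal K'$ contains every $f\in\mathcal K$ with $x^2+y^2<\sqrt2-\frac12=0.914\ldots$ In particular, it covers more than 91% of each friction disc.*

Appendix A contains the proof. Items 1)–3) give [1, Lemma 1]. Items 4) and 5) give the coverage claim of [1]: only the friction cone is approximated, and less than 10% of it is lost. Item 5) also shows that every wrench that is stable for the friction coefficient $0.956\,\mu_c$ is reached.

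The exact coverage is not needed for these claims, but it can be read from (5). In the sector $0\le y\le x$, the image is described by $y\le x<(1+2y^2)^{-1/2}$, which forces $y<1/\sqrt2$. By symmetry, the covered fraction of each friction disc is

$$
\frac8\pi\int_0^{1/\sqrt2}\Big(\frac1{\sqrt{1+2y^2}}-y\Big)dy
=\frac{4\sqrt2\,\ln(1+\sqrt2)-2}{\pi}=0.9504\ldots \tag{6}
$$

With several contacts, (3) is applied to each wrench separately. We keep the notation $f=\phi(\xi)$, now with $\xi\in\mathbb R^{6n_c}$. The gradient $\Phi$ is block diagonal and remains invertible.

## IV. Momentum-Based Jerk Control

### A. Control Laws With and Without Integral Terms

Let $H_d$ be a reference momentum of class $C^2$ on $[0,\infty)$. Set $\tilde H=H-H_d$, and let $I$ satisfy $\dot I=\tilde H$. Both controllers of [1] have the form

$$
\dot\xi=(A\Phi)^\dagger\big(\ddot H_d+u-\dot Af\big)+N\dot\xi_0,\qquad N=1_{6n_c}-(A\Phi)^\dagger A\Phi. \tag{7}
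$$

The feedback $u$ and the error state $z$ are either

$$
u=-K_d\dot{\tilde H}-K_p\tilde H,\qquad z=(\tilde H,\dot{\tilde H}), \tag{8a}
$$

or, with $\zeta=\dot{\tilde H}+K_d\tilde H+K_pI$,

$$
u=-(K_d+1_6)\dot{\tilde H}-(K_d+K_o^{-1}+K_p)\tilde H-K_pI,\qquad z=(I,\tilde H,\zeta). \tag{8b}
$$

As the free term $\dot\xi_0$ varies, (7) runs through all inputs that impose $\ddot{\tilde H}=u$. Thus (8a) is the law of [1, Lemma 2], and (8b) is that of [1, Lemma 3].

The closed loop is a differential equation in $(o,I,H,\xi)$. To ensure that it has solutions, we take $\dot\xi_0$ measurable in time, continuous in the state, and bounded on bounded sets. Solutions are always taken on their maximal interval $[0,T)$.

For $n_c=1$, the local result uses the *feasibility* of the reference. Given a compact set $E\subset\mathcal K'$ and a constant $\kappa>0$, this means that, along the solution,

$$
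\dot H_d=Af_e-mge_3\ \text{ with }\ f_e(t)\in E,\qquad\text{and}\qquad |A^{-1}|\le\kappa. \tag{9}
$$

**Lemma 2.** *Assume that:*

- *the momentum obeys (1), with $n_c\ge1$ and $f=\phi(\xi)$;*
- *$\dot\xi$ is given by (7), with either (8a) or (8b);*
- *the constant gains $K_p,K_d,K_o$ are symmetric and positive definite.*

*Then there are $C,\alpha>0$, depending only on the gains, such that every solution satisfies*

$$
|z(t)|\le Ce^{-\alpha t}|z(0)|,\qquad 0\le t<T. \tag{10}
$$

*Furthermore:*

1. *Let $n_c=1$, and fix $E$ and $\kappa$. There is $r>0$ such that every solution that satisfies (9) and $|z(0)|<r$ has bounded $\xi$ and $T=\infty$. Under (9), the point $z=0$ is therefore locally exponentially stable.*
2. *Every solution with bounded $\xi$ has $T=\infty$. If $\xi$ is bounded along each solution, the point $z=0$ is therefore globally exponentially stable.*

Appendix B contains the proof. Lemma 2 recovers both stability results of [1], with exponential in place of asymptotic convergence. The estimate (10) uses neither feasibility nor the regularity of $\dot\xi_0$.

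### B. On the Feasibility Requirement

The statements in [1] write feasibility only as $f_e(t)\in\mathcal K'$, but their proofs take $\phi^{-1}(f_e)$ and $A^{-1}$ to be bounded. By Lemma 1, these two bounds amount to (9). The bound on $A^{-1}$ says that the lever arm $o_1-o$ is bounded, as it is for any robot of finite reach. The condition on $f_e$ is automatic when $f_e\in\mathcal K'$ is constant.

The compact set $E$ cannot be replaced by $\mathcal K'$ itself. Take a rectangle centered at the contact point, with the center of mass directly above it, and choose

$$
f_z^{min}=mg,\qquad H_d=-\tfrac12e^{-2t}e_3,\qquad K_d=2\cdot1_6,\qquad K_p=K_o=1_6 .
$$

For vertical motions, $Ae_3=e_3$ and $f_e=\phi(-2te_3)\in\mathcal K'$. The scalar error equations have characteristic polynomials $(\lambda+1)^2$ for (8a) and $(\lambda+1)^3+\lambda$ for (8b). Each has a root $-\gamma\in[-1,0)$. For $0<\varepsilon<1$, the corresponding solution with $\dot{\tilde H}=-\varepsilon e^{-\gamma t}e_3$ has $z(0)=O(\varepsilon)$ and

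$$
e^{\xi_3}=f_z-f_z^{min}=e^{-2t}-\varepsilon e^{-\gamma t}.
$$

The right-hand side vanishes in finite time. Hence $T<\infty$ for arbitrarily small initial errors.

## V. Comparison With the Original Proofs

The normalisation by $f_z$, the four scalar inverses in (14), and the variable $\zeta$ with its closed-loop equations all appear in [1]. They are rederived below, and no result of [1] is assumed. The remaining steps change as follows.

| Claim | Argument in [1] | Argument here |
|---|---|---|
| Friction constraint | Common denominator, quartic inequality, factorised lower bound | Keep the smaller denominator |
| Bijectivity | Squaring, a $2\times2$ linear system, its nonsingularity, selection of signs | Identity (13) |
| Invertible gradient | Eight partial derivatives and a determinant | Chain rule |
| Coverage | Comparison with an octagon | Arithmetic–geometric mean inequality |
| Decay of the error | One argument per law; a Lyapunov function and LaSalle's theorem for (8b) | One scalar equation for both laws |
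| Local boundedness of $\xi$ | Linearisation, once per law | Exact identity (17) |

## VI. Conclusions and Future Work

The parametrisation of [1] is a composition of elementary diffeomorphisms. This accounts for its bijectivity and its invertible gradient, and it determines its image. Under the boundedness hypotheses of Lemma 2, momentum stability then reduces to linear algebra.

Like the results it reproves, Lemma 2 concerns the momentum only, not the joint motion. It also does not say how to choose $\dot\xi_0$ so that $\xi$ stays bounded with several contacts. The explicit inequalities (5) may help in designing such a choice.

## Appendix

### A. Proof of Lemma 1

On the half-space $f_z>0$, complete (4) with

$$
w_3=f_z-f_z^{min},\quad
w_4=\frac{M_x/f_z-\delta_{y_0}}{\delta_y},\quad
w_5=\frac{M_y/f_z-\delta_{x_0}}{\delta_x},\quad
w_6=\frac{M_z}{\mu_zf_z}.
$$

These six smooth functions determine $f$: first $f_z$, then the other components. In terms of them, the constraints (2) read

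$$
x^2+y^2<1,\qquad w_3>0,\qquad |w_4|,|w_5|,|w_6|<1. \tag{11}
$$

With $a=\tanh\xi_1$ and $b=\tanh\xi_2$, the equation $f=\phi(\xi)$ reads $w_3=e^{\xi_3}$, $w_i=\tanh\xi_i$ for $i=4,5,6$, and

$$
x=\frac a{\sqrt{1+b^2}},\qquad y=\frac b{\sqrt{1+a^2}}. \tag{12}
$$

**Proof of 1):** only the first inequality in (11) needs an argument. By symmetry, suppose that $|b|\le|a|<1$. Then

$$
x^2+y^2\le\frac{a^2+b^2}{1+b^2}<1 .
$$

**Proof of 2) and 3):** in any dimension, $\sigma(v)=v/\sqrt{1+|v|^2}$ maps the whole space bijectively onto the open unit ball, with smooth inverse $\sigma^{-1}(p)=p/\sqrt{1-|p|^2}$. Apply the one-dimensional $\sigma$ to both equations in (12). Since $\sigma(s/c)=s/\sqrt{c^2+s^2}$ for $c>0$, the two denominators become equal. So, for all real $a,b,x,y$, system (12) is equivalent to

$$
\boxed{\ \big(\sigma(x),\sigma(y)\big)=\frac{(a,b)}{\sqrt{1+a^2+b^2}}=\sigma(a,b).\ } \tag{13}
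$$

Let $f\in\mathcal K$. The left-hand side lies in the open unit disc, because $|\sigma(s)|\le|s|$. Hence (12) has exactly one solution $(a,b)=\sigma^{-1}(\sigma(x),\sigma(y))$ in $\mathbb R^2$, and it depends smoothly on $f$.

It follows that $f\in\mathcal K'$ if and only if $|a|,|b|<1$, which defines an open subset of the open set $\mathcal K$. In that case the only preimage of $f$ is

$$
\psi(f)=(\operatorname{atanh}a,\ \operatorname{atanh}b,\ \ln w_3,\ \operatorname{atanh}w_4,\ \operatorname{atanh}w_5,\ \operatorname{atanh}w_6). \tag{14}
$$

The map $\psi$ is smooth, which proves 2). Differentiating $\psi(\phi(\xi))=\xi$ gives $D\psi(\phi(\xi))\,\Phi(\xi)=1_6$, which proves 3).

**Proof of 4):** since $1-\sigma(x)^2-\sigma(y)^2=\dfrac{1-x^2y^2}{(1+x^2)(1+y^2)}$, the solution of (13) is

$$
a=x\sqrt{\frac{1+y^2}{1-x^2y^2}},\qquad b=y\sqrt{\frac{1+x^2}{1-x^2y^2}}. \tag{15}
$$

The conditions $a^2<1$ and $b^2<1$ are then the two inequalities in (5).

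**Proof of 5):** if $x^2+y^2<\sqrt2-\frac12$, the arithmetic–geometric mean inequality for $2x^2$ and $1+2y^2$ gives

$$
x^2(1+2y^2)\le\tfrac18(1+2x^2+2y^2)^2<1 .
$$

The same holds with $x$ and $y$ exchanged, so (5) applies. The disc $x^2+y^2<\sqrt2-\frac12$ occupies the fraction $\sqrt2-\frac12>0.91$ of the unit disc. ∎

### B. Proof of Lemma 2

We use two textbook facts [8, Chs. I and III].

- If all eigenvalues of a matrix $F$ have negative real part, then $|e^{tF}|\le Ce^{-\alpha t}$ for some $C,\alpha>0$ and all $t\ge0$.
- Let a vector field on $[0,\infty)\times\mathbb R^n$ be measurable in time, continuous in the state, and bounded on bounded sets. Then absolutely continuous solutions exist, and a maximal solution with $T<\infty$ is unbounded.

**Proof of (10):** by Lemma 1, $A\Phi$ has full row rank everywhere. Differentiating (1) and substituting (7) therefore gives $\ddot{\tilde H}=u$. For both laws this means $\dot z=Fz$, where the constant matrix $F$ depends only on the gains. For (8b), the three block rows are

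$$
\dot I=\tilde H,\qquad \dot{\tilde H}=\zeta-K_d\tilde H-K_pI,\qquad \dot\zeta=-\zeta-K_o^{-1}\tilde H .
$$

Suppose that $F$ has an eigenvalue $\lambda$ with $\operatorname{Re}\lambda\ge0$. Put $L=0$ for (8a) and $L=K_o^{-1}$ for (8b). An eigenvector has the form $(v,\lambda v)$ or $(v,\lambda v,-\frac\lambda{\lambda+1}Lv)$, respectively, with $v\in\mathbb C^6\setminus\{0\}$. In both cases the second block row gives

$$
\lambda^2v+\lambda K_dv+K_pv+\frac{\lambda}{\lambda+1}Lv=0 .
$$

Since $K_p$ is invertible, $\lambda\ne0$. Multiplying by $v^*/\lambda$ yields

$$
\lambda|v|^2+v^*K_dv+\frac{v^*K_pv}{\lambda}+\frac{v^*Lv}{\lambda+1}=0. \tag{16}
$$

All four terms have nonnegative real part, and the second is positive. This is a contradiction, so the first fact gives (10).

**Proof of 2):** the closed loop meets the conditions of the second fact, because $A\Phi$ never loses rank. If $T<\infty$, then $H$ is bounded on $[0,T)$ by (10), and so are $o$ and $I$ by integration. Hence $\xi$ must be unbounded.

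**Proof of 1):** subtracting the equation in (9) from (1) gives

$$
f-f_e=A^{-1}\dot{\tilde H}. \tag{17}
$$

Since $\dot{\tilde H}$ is a block of $Fz$, the estimate (10) implies $|f-f_e|\le\kappa C|F|\,|z(0)|$ on $[0,T)$.

As $\mathcal K'$ is open, it contains the closed $\eta$-neighbourhood $E_\eta$ of $E$ for some $\eta>0$. Take $r=\eta/(\kappa C|F|)$. If $|z(0)|<r$, then $f$ stays in $E_\eta$, so $\xi$ stays in the compact set $\psi(E_\eta)$. Item 2) now gives $T=\infty$. ∎

## References

[1] A. Gazar, G. Nava, F. J. Andrade Chavez, and D. Pucci, "Jerk control of floating base systems with contact-stable parameterized force feedback," *IEEE Transactions on Robotics*, vol. 37, no. 1, pp. 1–15, 2021. arXiv:1907.11906.

[2] C. Ott, M. Roa, and G. Hirzinger, "Posture and balance control for biped robots based on contact force optimization," in *IEEE-RAS International Conference on Humanoid Robots*, 2011, pp. 26–33.

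[3] P. Wensing and D. Orin, "Generation of dynamic humanoid behaviors through task-space control with conic optimization," in *IEEE International Conference on Robotics and Automation*, 2013, pp. 3103–3109.

[4] M. Charbonneau, F. Nori, and D. Pucci, "On-line joint limit avoidance for torque controlled robots by joint space parametrization," in *IEEE-RAS International Conference on Humanoid Robots*, 2016, pp. 899–904.

[5] M. Elobaid, G. Romualdi, G. Nava, L. Rapetti, H. A. O. Mohamed, and D. Pucci, "Online non-linear centroidal MPC for humanoid robots payload carrying with contact-stable force parametrization," in *IEEE International Conference on Robotics and Automation*, 2023. arXiv:2305.10917.

[6] C. Fong, "Elliptification of rectangular imagery," arXiv:1709.07875.

[7] F. Tisseur and K. Meerbergen, "The quadratic eigenvalue problem," *SIAM Review*, vol. 43, no. 2, pp. 235–286, 2001.

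[8] J. K. Hale, *Ordinary Differential Equations*, 2nd ed. Krieger, 1980.
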